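# ON THE SECOND ORDER DEVELOPMENT OF CONVEX FUNCTIONS WITH RESPECT TO A MEASURE ON $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. À toute mesure borélienne finie $\mu$ sur $\mathbb R^n$ on associe un champ de cônes. Une fonction convexe admet un développement du second ordre le long de ces cônes en $\mu$-presque tout point intérieur à son domaine où son reste conique du premier ordre est $O(|h|^2)$. Ce champ est optimal, et l'on détermine tous les cônes qui apparaissent.

ABSTRACT. To every finite Borel measure $\mu$ on $\mathbb R^n$ we attach a field of cones $D_\mu(x)$. A convex function has a second order development along $D_\mu(x)$ at $\mu$-almost every interior point $x$ of its domain where its first order conical remainder is $O(|h|^2)$. This covers all Moreau-Yosida regularizations. Conversely, some Moreau-Yosida regularization has, at $\mu$-almost every point, no second derivative in any other direction. The cones which occur are exactly $\mathbb R^n$ and the intersections of homogeneous quadrics that lie in a hyperplane. Each of the latter occurs for a measure with purely unrectifiable support. We also determine the directions in which all proximal mappings are differentiable $\mu$-almost everywhere.

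## 1. Introduction

Lemaréchal and Sagastizábal [12], [13] and Azé [6] studied the conical remainder
$$R_f(x,h)=f(x+h)-f(x)-f'(x;h)$$
of a convex function, with a view to the second derivatives of its Moreau-Yosida regularization $f_\lambda$. A central hypothesis in their work is the estimate $R_f(x,h)=O(|h|^2)$. We ask where, and in which directions, this estimate improves to a second order development. Alexandrov's theorem [3] settles the question for Lebesgue measure. It says nothing about singular measures, such as those carried by a constraint set or by the kinks of $f$.

We answer the question for every finite Borel measure $\mu$ on $\mathbb R^n$. We define a cone $D_\mu(x)$ and a subspace $W_\mu(x)\subset D_\mu(x)$, depending only on $\mu$, with the following properties.

- At $\mu$-almost every interior point of $\operatorname{dom}f$ where $R_f(x,h)=O(|h|^2)$, the remainder agrees along $D_\mu(x)$ with a maximum of quadratic forms, up to $o(|h|^2)$ (Theorem 3.6). For $f_\lambda$ there is a single form, and the proximal mapping is differentiable along $W_\mu(x)$ almost everywhere (Corollary 3.4).
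- For one suitable $f$, both statements about $f_\lambda$ fail almost everywhere in all other directions (Theorem 4.2).
- On the singular part of $\mu$, the cone $D_\mu(x)$ is an intersection of homogeneous quadrics lying in a hyperplane. Every such cone occurs (Proposition 5.1 and Theorem 5.4).

The closest earlier result is due to Alberti and Marchese [2]; see also [5]. They found the largest bundle of subspaces along which all Lipschitz functions are differentiable $\mu$-almost everywhere. It is obtained by decomposing parts of $\mu$ into rectifiable curves. De Philippis and Rindler [10] proved that it is a proper subspace on the singular part of $\mu$.

That theorem applies to $\nabla f_\lambda$, but does not give the full answer at second order. The cone $D_\mu(x)$ need not be a subspace. It can also be a whole hyperplane while every rectifiable curve meets the support of $\mu$ in a set of length zero. The main task is therefore to prove a pointwise differentiability theorem without curves and without a doubling assumption on $\mu$.

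Several ingredients come from elsewhere. Definition 1 is a variant of the second order tangent space of Bouchitté and Fragalà [8]. Formula (2) is a pairing in the manner of Anzellotti [4]. Lemma 2.2 and section 4 follow the pattern of first order arguments in [1], [2], [5]. Section 5 uses Riesz products and laminations of the kind behind Ornstein's non-inequality [15], [9]. We work in finite dimension only; for second derivatives in Banach spaces see [7], [17].

Section 2 contains the definitions and tools. Existence of the developments is proved in section 3, optimality in section 4, and the classification of the cones in section 5.

## 2. Notations and preliminary results

Throughout, $\mu$ is a finite positive Borel measure on $\mathbb R^n$, and "a.e." refers to $\mu$ unless stated otherwise. We write $B(x,r)$ for the closed ball, $d(x,K)$ for the distance to $K$, and $\mathcal L^n$ for Lebesgue measure. The space $\mathbb S$ of symmetric $n\times n$ matrices carries the product $M:N=\operatorname{tr}MN$ and the associated norm. We set $v\odot w=(v\otimes w+w\otimes v)/2$.

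The class $C^{1,1}$ consists of the differentiable functions on $\mathbb R^n$ with Lipschitzian gradient. We use the notation $R_F$ for these functions too. We write $\|g\|_k$ for the largest of the uniform norms of $g$ and of its derivatives up to order $k$.

Let $\Gamma_0(\mathbb R^n)$ be the set of closed proper convex functions. For $f\in\Gamma_0(\mathbb R^n)$ and $\lambda>0$, the function
$$f_\lambda(x)=\min_y\{f(y)+|x-y|^2/2\lambda\}$$
belongs to $C^{1,1}$. The minimizer is the proximal point $P^f_\lambda(x)=x-\lambda\nabla f_\lambda(x)$. At an interior point of $\operatorname{dom}f$, the derivative $f'(x;\cdot)$ is the support function of $\partial f(x)$.

Given a vector valued Radon measure $\tau$, let $m_\tau$ be the density of the part of $\tau$ which is absolutely continuous with respect to $\mu$. Let $\mathcal X$ be the space of $\mathbb S$-valued Radon measures $\sigma$, not necessarily finite, such that
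$$\int\nabla^2\varphi:d\sigma=0\quad\text{for all }\varphi\in C_c^\infty(\mathbb R^n).$$

**Definition 1.** Fix a sequence $(\sigma_i)$ in $\mathcal X$, with Borel densities $m_i=m_{\sigma_i}$, which maximizes $\int\dim\operatorname{span}\{m_i(x):i\ge1\}\,d\mu(x)$. We set
$$T_\mu(x)=\operatorname{span}\{m_i(x):i\ge1\}.$$

The maximum is attained because countably many sequences can be merged into one. By maximality, $m_\sigma(x)\in T_\mu(x)$ a.e. for each $\sigma\in\mathcal X$. Thus $T_\mu$ is independent of the chosen sequence, up to null sets. Since $M\mathcal L^n\in\mathcal X$ for all $M\in\mathbb S$, we have
$$T_\mu(x)=\mathbb S\quad\text{almost everywhere for the absolutely continuous part of }\mu.\tag{1}$$

**Definition 2.** We set
$$D_\mu(x)=\{v:v\otimes v\in T_\mu(x)\},\qquad W_\mu(x)=\{v:v\odot w\in T_\mu(x)\text{ for all }w\in\mathbb R^n\}.$$

Lower order terms do not affect Definition 1.

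**Lemma 2.1.** *Let $\sigma$ be a finite $\mathbb S$-valued measure. Suppose that there are finite measures $\nu_0,\nu_1$ such that*
$$\int\nabla^2\varphi:d\sigma=\int\varphi\,d\nu_0+\int\nabla\varphi\cdot d\nu_1\quad\text{for all }\varphi\in C_c^\infty.$$
*Then $m_\sigma\in T_\mu$ a.e.*

*Proof.* By Leibniz's rule the hypothesis survives multiplication of $\sigma$ by a smooth cutoff. So we may assume that the three measures have compact support. The convolution $u$ of $\nu_0-\operatorname{div}\nu_1$ with the fundamental solution of the Laplacian is locally integrable, and $\sigma-uI\mathcal L^n\in\mathcal X$. On the singular part of $\mu$ this measure has density $m_\sigma$. On the other part we use (1). $\square$

The next lemma identifies the orthogonal complement of $T_\mu$.

**Lemma 2.2.** *Let $N:\mathbb R^n\to\mathbb S$ be Borel, with $|N|\le1$.*

a) *If $N\perp T_\mu$ a.e., there are $g_k\in C_c^\infty$ with $\|g_k\|_1\to0$, $|\nabla^2g_k|\le1$, and $\nabla^2g_k\to N$ in $L^2(\mu)$.*

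b) *If smooth functions $g_k$ satisfy $\|g_k\|_1\to0$, $\sup_k\|g_k\|_2<\infty$, and $\nabla^2g_k\to N$ in $L^2(\mu)$, then $N\perp T_\mu$ a.e.*

*Proof.* a) Fix $\varepsilon>0$ and give $C_c^\infty$ the norm $\max(\|\nabla^2g\|_\infty,\|g\|_1/\varepsilon)$. Suppose that $N$ is not in the $L^2(\mu)$-closure of the Hessians of the unit ball. By separation, there is $M\in L^2(\mu;\mathbb S)$ such that the functional $g\mapsto\int M:\nabla^2g\,d\mu$ has norm $a<\int M:N\,d\mu$.

By the theorems of Hahn-Banach and Riesz, this functional can be written
$$\int\nabla^2g:d\tau+\int g\,d\nu_0+\int\nabla g\cdot d\nu_1$$
with finite measures and $|\tau|(\mathbb R^n)\le a$. Lemma 2.1, applied to $M\mu-\tau$, gives $M-m_\tau\in T_\mu$ a.e. Hence $\int M:N\,d\mu=\int m_\tau:N\,d\mu\le a$, a contradiction.

b) For $\sigma\in\mathcal X$ and $\varphi\in C_c^\infty$, the identity $\int\nabla^2(\varphi g_k):d\sigma=0$ shows that $\int\varphi\nabla^2g_k:d\sigma\to0$. A weak* cluster point $\tilde N$ of $(\nabla^2g_k)$ in $L^\infty(\mu+|\sigma|)$ therefore satisfies $\tilde N:\sigma=0$. As $\tilde N=N$ a.e., we get $N:m_\sigma=0$ a.e. $\square$

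We shall use a form of the Marcinkiewicz integral estimate (compare [16, Chapter I]) which needs no doubling condition.

**Lemma 2.3.** *Let $K\subset\operatorname{supp}\mu$ be compact. For a.e. $x\in K$ and all $\kappa>0$,*
$$\int_{B(x,r)}d(u,K)\,d\mu(u)=o\big(r\,\mu(B(x,\kappa r))\big)\quad\text{as }r\downarrow0.$$

*Proof.* A ball of radius $r$ is a union of $J=J(n,\kappa)$ Borel sets of diameter at most $\kappa r$. So the integral of $1/\mu(B(x,\kappa r))$ over such a ball is at most $J$. With $r_j=2^{-j}$, Fubini's theorem gives
$$\sum_j\int_K\frac{\int_{B(x,r_j)}d(u,K)\,d\mu(u)}{r_j\,\mu(B(x,\kappa r_j))}\,d\mu(x)\le J\int\sum_{r_j\ge d(u,K)}\frac{d(u,K)}{r_j}\,d\mu(u)\le2J\mu(\mathbb R^n).$$
Thus the quotients tend to zero for a.e. $x\in K$ and all rational $\kappa$. Other radii and other values of $\kappa$ are handled by decreasing $\kappa$. $\square$

**Definition 3.** A bounded open convex set $C$ is *$\Lambda$-regular at $y$* if it contains $B(y,\operatorname{diam}C/\Lambda)$.

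We quote two results. The first is the differentiation theorem attached to Morse's covering theorem.

**Theorem 2.4.** ([14]; see [11, section 1.2]). *Let $\tau$ be a vector valued Radon measure and let $\Lambda>2$. For a.e. $y$,*
$$\lim_{r\downarrow0}\ \sup\Big\{\frac{|\tau-m_\tau(y)\mu|(C)}{\mu(C)}:\ C\text{ is }\Lambda\text{-regular at }y,\ \operatorname{diam}C\le r\Big\}=0.$$

On $\operatorname{supp}\mu$ the supremum is a lower semicontinuous function of the pair $(y,m_\tau(y))$, so it is a Borel function of $y$.

**Theorem 2.5.** ([10, Theorem 1.1], for the operator $\operatorname{div}\operatorname{div}$). *Let $\sigma\in\mathcal X$ and $M=d\sigma/d|\sigma|$. At almost every point for the Lebesgue singular part of $|\sigma|$, there is $\xi\ne0$ with $\langle M\xi,\xi\rangle=0$.*

## 3. Existence of second order developments

We first obtain developments along $D_\mu$ for functions of class $C^{1,1}$, and then for convex functions with a quadratic conical remainder.

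Let $F\in C^{1,1}$. Take a finite measure $\nu$ with respect to which $\mu$ and all the $\sigma_i$ are absolutely continuous. Along a subsequence, the Hessians of the mollifications of $F$ converge weak* in $L^\infty(\nu)$ to a bounded Borel field $H$. For every finite linear combination $\sigma$ of the $\sigma_i$,
$$\int\varphi\,H:d\sigma=-\int(2\nabla\varphi\odot\nabla F+F\,\nabla^2\varphi):d\sigma\quad\text{for all }\varphi\in C_c^\infty.\tag{2}$$
Indeed, for a smooth function and its Hessian this is the identity $\int\nabla^2(\varphi F):d\sigma=0$. The formula remains true, with the same $H$, when an affine function is subtracted from $F$.

Call a compact set $K\subset\operatorname{supp}\mu$ *good* if:

- $H$ and all the $m_i$ are continuous on $K$;
- the limit in Theorem 2.4 is uniform on $K$ for each integer $\Lambda>2$ and each of the measures $\sigma_i$ and $H:\sigma_i$, with densities $m_i$ and $H:m_i$.

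By the theorems of Lusin and Egorov, every Borel set is, up to a null set, a countable union of good sets.

Fix a good set $K$ and a point $x\in K$ at which Lemma 2.3 holds. Fix vectors $v,w$ with
$$|v|=1,\qquad v\otimes v\in T_\mu(x),\qquad v\odot w\in T_\mu(x).$$
Choose finite combinations $\sigma,\sigma'$ of the $\sigma_i$ whose densities at $x$ are $v\otimes v$ and $v\odot w$. Put $h_0=\langle H(x)v,w\rangle$ and
$$e=|\sigma-(v\otimes v)\mu|+|\sigma'-(v\odot w)\mu|+|H:\sigma'-h_0\mu|.$$
Since $K$ is good, for all $\Lambda$ and $\varepsilon>0$ there is a neighbourhood $U$ of $x$ such that
$$e(C)\le\varepsilon\mu(C)\quad\text{whenever }C\subset U\text{ is }\Lambda\text{-regular at a point of }K.\tag{3}$$

Finally set
$$p(y)=\langle\nabla F(y),w\rangle-h_0\langle y,v\rangle,$$
and let $L\ge1$ be a Lipschitz constant of $p$. We want to show that $p$ has derivative zero at $x$ in the direction $v$. In the two lemmas below, points are written $tv+z$ with $z\perp v$.

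The first lemma says that mass propagates in the direction $v$.

**Lemma 3.1.** *For $\delta\in(0,1]$ there are $A\ge1$ and $r_0>0$ such that*
$$\mu(B(y,a))\le A\,\mu(B(y+sv,5a))$$
*whenever $y\in K\cap B(x,r_0)$, $0<a\le r_0$ and $0\le s\le a/\delta$.*

*Proof.* Translate and rescale so that $y=0$ and $a=1$. If $s\le4$, the second ball contains the first. Let $s>4$, and put
$$q=2+t/s-|z|^2,\qquad C=\{q>0,\ t<s+1\},\qquad C'=C\cap\{t>s\}.$$
The set $C$ is open and convex. It contains $B(0,1)$ and lies in $\{|z|<2,\ t>-2s\}$. Hence it is $(8/\delta)$-regular at $0$, and $C'\subset B(sv,3)$.

Fix a smooth function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. Let $\Phi$ be smooth, vanishing near $(-\infty,0]$, with $0\le\Phi''\le1$. Then $\varphi=\chi(t-s)\Phi(q)$ belongs to $C_c^\infty(C)$, and $|\nabla^2\varphi|\le c_0$ with $c_0$ depending only on $n$. On $C\setminus C'$ we have $\partial_v^2\varphi=s^{-2}\Phi''(q)$.

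Use $\int\nabla^2\varphi:d\sigma=0$ and let $\Phi''$ increase to $1$ on $(0,\infty)$. We obtain
$$\delta^2\mu(C\setminus C')\le c_0\,\mu(C')+c_0\,e(C).$$
For small $r_0$, (3) gives $c_0e(C)\le\delta^2\mu(C)/2$. Therefore $\mu(C)\le2(c_0+1)\delta^{-2}\mu(C')$. $\square$

The second lemma says that $p$ is almost constant along $v$ at those scales where $\mu$ happens to be doubling.

**Lemma 3.2.** *For $\theta\in(0,1/2]$ and $A'\ge1$ there is $r_0>0$ with the following property. If $y\in K\cap B(x,r_0)$, $0<\ell\le r_0$ and $\mu(B(y,4\ell))\le A'\mu(B(y,\theta\ell))$, then*
$$|p(y+\ell v)-p(y)|\le3L\theta\ell.$$

*Proof.* Otherwise there are counterexamples with $y_k\to x$ and $\ell_k\to0$. Transport the measures $\mu,\sigma,\sigma',H:\sigma'$ by $u\mapsto(u-y_k)/\ell_k$, and divide them by $\mu(B(y_k,4\ell_k))$. By (3), along a subsequence they converge weakly on the open ball of radius $4$ to
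$$\rho,\qquad(v\otimes v)\rho,\qquad(v\odot w)\rho,\qquad h_0\rho,$$
where $\rho\ge0$ and $\rho(B(0,\theta))\ge1/A'$. In particular $\partial_v^2\rho=\partial_v\partial_w\rho=0$ in this ball.

We may assume that $\ell_k^{-2}R_F(y_k,\ell_k\,\cdot)$ converges locally in $C^1$ to some $G\in C^{1,1}$. Let $G^\varepsilon$ denote its mollifications. Passing to the limit in (2) for $\sigma'$, and then using $\partial_v\partial_w\rho=0$, we get
$$h_0\int\varphi\,d\rho=-\int(2\nabla\varphi\odot\nabla G+G\nabla^2\varphi):(v\odot w)\,d\rho=\lim_{\varepsilon\downarrow0}\int\varphi\,\partial_v\partial_wG^\varepsilon\,d\rho\tag{4}$$
for test functions $\varphi$ in the ball.

On the cylinder $\{|t|<2,\ |z|<1\}$, the equation $\partial_v^2\rho=0$ gives $\rho=(\rho_0+t\rho_1)\,dt$. Here $\rho_0,\rho_1$ are finite signed measures in $z$, since they are obtained by integrating $\rho$ against test functions of $t$. Put $\eta=|\rho_0|+|\rho_1|$. For $\eta$-almost every $z$, the density of $\rho$ with respect to $dt\,d\eta$ is a nonnegative and nonzero affine function of $t$. It is therefore positive on $(-2,2)$.

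On every line parallel to $v$, the bounded functions $\partial_v\partial_wG^\varepsilon$ converge weak* to the derivative of the Lipschitzian function $t\mapsto\partial_wG(tv+z)$. By (4) and dominated convergence, this derivative equals $h_0$ almost everywhere on $\eta$-almost every line of the cylinder. Since $\rho(B(0,\theta))>0$, one of these lines has $|z|\le\theta$.

The function $\tilde p=\partial_wG-h_0\langle\cdot,v\rangle$ is constant on that segment. It is the limit of $(p(y_k+\ell_k\,\cdot)-p(y_k))/\ell_k$, so it is $L$-Lipschitzian. Hence $|\tilde p(v)-\tilde p(0)|\le2L\theta$, contrary to the choice of $y_k$ and $\ell_k$. $\square$

The measure need not be doubling at $x$ at every small scale. In the next proof we therefore move from $x$ to an extremal ball, where it is.

**Theorem 3.3.** *Let $F\in C^{1,1}$. For a.e. $x$, and all $v,w$ such that $v\otimes v$ and $v\odot w$ belong to $T_\mu(x)$,*
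$$\lim_{t\to0}t^{-1}\langle\nabla F(x+tv)-\nabla F(x),w\rangle=\langle H(x)v,w\rangle.$$

*Proof.* We keep the preceding notations and assume that $x=0$ and $p(0)=0$. Since the signs of $v$ and $w$ can be changed, it suffices to prove $\limsup_{r\downarrow0}p(rv)/r\le0$. Suppose instead that, for some $c\in(0,1]$,
$$p(rv)\ge3cr\tag{5}$$
for arbitrarily small $r>0$. Set
$$\theta=\frac c{6L},\qquad\Gamma=\frac{70\cdot51\,L}{\theta},\qquad\delta=\frac c\Gamma,$$
and let $A$ be given by Lemma 3.1 for this $\delta$. These constants do not depend on $r$. In what follows $r$ satisfies (5) and is as small as needed.

*Step 1: admissible balls.* Put $t(y)=\langle y,v\rangle$ and
$$P(y)=p(y)-2c\,t(y)+4L\,d(y,\mathbb R_+v).$$
The function $P$ is $7L$-Lipschitzian, and (5) gives $P\ge cr$ on the hyperplane $\{t=r\}$. Call a pair $(y,a)$ with $a>0$ *admissible* if
$$t(y)\le r\quad\text{and}\quad P(y)+\Gamma a\le cr/2.$$
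Every admissible pair satisfies
$$|y|\le9r/2,\qquad\Gamma a\le7L\,(r-t(y)).\tag{6}$$
The first bound follows from $|y|\le r+d(y,\mathbb R_+v)$ and $P(y)\ge-3Lr+L\,d(y,\mathbb R_+v)$. The second follows by comparing $P(y)$ with the values of $P$ on $\{t=r\}$. In particular $B(y,17a)\subset B(0,6r)$.

Let $S$ be the supremum of $a\,\mu(B(y,a))$ over admissible pairs. It is finite. Since $(0,\delta r/2)$ is admissible,
$$S\ge(\delta r/2)\,\mu(B(0,\delta r/2))>0.$$
If $d(u,K)>2a$, then $d(\cdot,K)\ge a$ on $B(u,a)$. So Lemma 2.3 shows that, for small $r$,
$$B(u,a)\subset B(0,6r)\ \text{ and }\ a\,\mu(B(u,a))\ge\frac S{2A}\quad\Longrightarrow\quad d(u,K)\le2a.\tag{7}$$
Choose an admissible pair $(y,a)$ with $a\,\mu(B(y,a))\ge S/2$.

*Step 2: moving to a point from which $p$ increases.* Let $s$ minimize $p(y+sv)-cs$ over $[0,r-t(y)]$. Put
$$y'=y+sv,\qquad b=a+\delta s,\qquad\ell=51b/\theta,$$
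so that $\Gamma b=70L\ell$. The distance to $\mathbb R_+v$ does not increase in the direction $v$, hence $P(y')\le P(y)-cs$. Thus $(y',b)$ is admissible, and (6) gives $r-t(y')\ge10\ell$. By the choice of $s$,
$$p(y'+\ell v)-p(y')\ge c\ell.\tag{8}$$

*Step 3: a lower bound for the mass.* By (7) there is $y_1\in K$ with $|y_1-y|\le2a$. Since $s\le b/\delta$, Lemma 3.1 yields
$$\frac S{2b}\le\mu(B(y,a))\le\mu(B(y_1,3b))\le A\,\mu(B(y_1+sv,15b))\le A\,\mu(B(y',17b)).$$
By (7) again, there is $y_2\in K$ with $|y_2-y'|\le34b$. As $\theta\ell=51b$,
$$\mu(B(y_2,\theta\ell))\ge\frac S{2Ab}.\tag{9}$$

*Step 4: an upper bound for the mass.* For $u\in B(y',5\ell)$ we have $t(u)\le r$ and
$$P(u)\le P(y')+35L\ell=P(y')+\Gamma b/2.$$
So $(u,b/2)$ is admissible, and $\mu(B(u,b/2))\le2S/b$. The ball $B(y_2,4\ell)\subset B(y',5\ell)$ is covered by $J=J(n,\theta)$ such balls. With (9),
$$\mu(B(y_2,4\ell))\le2JS/b\le4JA\,\mu(B(y_2,\theta\ell)).$$

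Both $|y_2|$ and $\ell$ are $O(r)$, so Lemma 3.2 applies with $A'=4JA$ when $r$ is small. Since $|y_2-y'|\le\theta\ell$, it gives
$$p(y'+\ell v)-p(y')\le5L\theta\ell<c\ell.$$
This contradicts (8). $\square$

**Corollary 3.4.** *Let $F\in C^{1,1}$. For a.e. $x$,*
$$R_F(x,h)=\tfrac12\langle H(x)h,h\rangle+o(|h|^2)\quad\text{for }h\in D_\mu(x),$$
$$\nabla F(x+h)=\nabla F(x)+H(x)h+o(|h|)\quad\text{for }h\in W_\mu(x).$$
*This applies to $F=f_\lambda$ for every $f\in\Gamma_0(\mathbb R^n)$ and $\lambda>0$. In particular $P^f_\lambda$ is differentiable along $W_\mu(x)$ at a.e. $x$.*

*Proof.* Along a single ray, the second formula is Theorem 3.3. The first follows by integrating the case $w=v$. The difference quotients are equi-Lipschitzian functions of the unit direction, so the convergence is uniform. $\square$

By conjugacy, the corollary also applies to $F=g^*$ when $g\in\Gamma_0(\mathbb R^n)$ is strongly convex. It then describes the value and the solution of the problem $\min(g-\langle x,\cdot\rangle)$ for $\mu$-almost every $x$.

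To pass to nonsmooth functions we need to know that the directions of $D_\mu$ are tangent to every Borel set.

**Proposition 3.5.** *Let $E$ be a Borel set. For a.e. $x\in E$, one has $d(x+h,E)=o(|h|)$ for $h\in D_\mu(x)$.*

*Proof.* Use the preceding setting with $F=0$, a good set $K\subset E$, and $w=v$. Fix $\delta\in(0,1]$. For small $t>0$, Lemma 3.1 gives
$$\mu(B(x,\delta t))\le A\,\mu(B(x+tv,5\delta t)).$$
If $d(x+tv,K)>10\delta t$, it follows that
$$\int_{B(x,6t)}d(u,K)\,d\mu(u)\ge5\delta t\,\mu(B(x,\delta t))/A.$$
Lemma 2.3 excludes this for small $t$. Uniformity in $v$ follows from the Lipschitz continuity of the distance. $\square$

**Theorem 3.6.** *Let $f\in\Gamma_0(\mathbb R^n)$, and let $E$ be the set of interior points $x$ of $\operatorname{dom}f$ at which $R_f(x,h)=O(|h|^2)$ as $h\to0$. For a.e. $x\in E$ there is a nonempty compact convex set $\mathcal H(x)\subset\mathbb S$ such that*
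$$f(x+h)=f(x)+f'(x;h)+\tfrac12\max_{M\in\mathcal H(x)}\langle Mh,h\rangle+o(|h|^2)\quad\text{for }h\in D_\mu(x).$$
*If $f$ is differentiable at $x$, then $\mathcal H(x)$ can be taken to be a single matrix.*

*Proof.* For an integer $c\ge1$, let $E_c$ be the set of $x\in E$ with $R_f(x,h)\le c|h|^2$ for $|h|<1/c$. These sets cover $E$. They are Borel, since rational $h$ suffice in their definition.

Let $x,y\in E_c$ with $0<r=|y-x|<1/2c$, and let $|u|=1$. Then
$$f(y)+rf'(y;u)\le f(y+ru)\le f(x)+f'(x;y-x)+rf'(x;u)+4cr^2\le f(y)+rf'(x;u)+4cr^2.$$
Hence the Hausdorff distance between $\partial f(x)$ and $\partial f(y)$ is at most $4c|x-y|$. This is the estimate of [6, Corollary 3.2].

Let $\psi$ range over the rational translates and dilates of a fixed mollifier, and set
$$q_\psi(y)=\int\nabla_uf'(y;u)\,\psi(u)\,du=-\int f'(y;u)\,\nabla\psi(u)\,du.$$
Each $q_\psi$ is a selection of $\partial f$ which is locally Lipschitzian on $E_c$. The points $q_\psi(y)$ affinely span the affine hull of $\partial f(y)$. Indeed, if $\langle q_\psi(y),a\rangle$ is independent of $\psi$, then $f'(y;\cdot)$ has constant derivative in the direction $a$. So $\langle\cdot,a\rangle$ is constant on $\partial f(y)$.

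It is thus enough to work on a compact set $K\subset E_c$ of diameter less than $1/2c$, on which fixed Lipschitzian selections $q_0(y),\dots,q_k(y)$ form an affine basis of that hull. For $x,y\in K$,
$$0\le f(y)-f(x)-\langle q_i(x),y-x\rangle\le\langle q_i(y)-q_i(x),y-x\rangle=O(|y-x|^2).$$
Whitney's extension theorem [16, Chapter VI] provides $F_i\in C^{1,1}$ with $F_i=f$ and $\nabla F_i=q_i$ on $K$. Let $\Theta(y)\subset\mathbb R^{k+1}$ be the set of barycentric coordinates of the points of $\partial f(y)$. It is compact and convex, and depends continuously on $y\in K$.

Take $x\in K$ at which Proposition 3.5 holds for $K$, and Corollary 3.4 holds for each $F_i$, with matrices $H_i$. For $h\in D_\mu(x)$, let $y$ be a point of $K$ nearest to $x+h$. Then $u=x+h-y$ is $o(|h|)$, and therefore
$$f(x+h)=f(y)+f'(y;u)+o(|h|^2),\qquad F_i(x+h)=f(y)+\langle q_i(y),u\rangle+o(|h|^2).$$
It follows that
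$$f(x+h)=\max_{\theta\in\Theta(y)}\sum_i\theta_iF_i(x+h)+o(|h|^2).\tag{10}$$
It also follows that $F_i(x+h)-F_j(x+h)=o(|h|)$. By homogeneity, $\langle q_i(x),h\rangle$ is independent of $i$ for $h\in D_\mu(x)$, so it equals $f'(x;h)$.

Insert the developments of the $F_i$ in (10) and use $\Theta(y)\to\Theta(x)$. This gives the result with $\mathcal H(x)=\{\sum_i\theta_iH_i:\theta\in\Theta(x)\}$. If $f$ is differentiable at $x$, then $k=0$. $\square$

## 4. Directions without a second order development

We now show that the fields $D_\mu$ and $W_\mu$ cannot be enlarged, even for Moreau-Yosida regularizations.

**Definition 4.** A function $F\in C^{1,1}$ is *extremal at $x$* if, as $t\downarrow0$,

- $t^{-2}R_F(x,tv)$ has no limit for any $v\notin D_\mu(x)$;
- $t^{-1}(\nabla F(x+tv)-\nabla F(x))$ has no limit for any $v\notin W_\mu(x)$.

**Lemma 4.1.** *Let $\Omega$ be open, with $\mu(\Omega)>0$. There are a compact set $K\subset\Omega$ with $\mu(K)\ge\mu(\Omega)/2$ and a function $F$ with $\|F\|_1\le1$ and $4$-Lipschitzian gradient, which is smooth off $K$ and extremal at a.e. point of $K$.*

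*Proof.* Project an orthonormal basis of $\mathbb S$ onto $T_\mu(x)^\perp$. This gives Borel fields $N_1,\dots,N_d$ of norm at most $1$ which span $T_\mu^\perp$. Let $(Q_k)$ be the periodic sequence
$$N_1,\,-N_1,\,\dots,\,N_d,\,-N_d,\,N_1,\,\dots$$
Its partial sums have norm at most $1$.

Start with $\Omega_0=\Omega$, $F_0=0$ and $r_0=1$. At step $k$, Lemma 2.2 a) and a cutoff provide $g_k\in C_c^\infty(\Omega_{k-1})$ with $|\nabla^2g_k|\le2$ and $\|g_k\|_1\le2^{-k}r_{k-1}$, such that
$$E_k=\{x\in\Omega_{k-1}:|\nabla^2g_k(x)-Q_k(x)|>2^{-k}\}$$
has measure at most $2^{-k-2}\mu(\Omega)$. Put $F_k=F_{k-1}+g_k$ and
$$U_k=\{x\in\Omega_{k-1}:|\nabla^2F_k(x)|<2\}.$$
Choose an open set $\Omega_k$ with compact closure in $U_k$ and $\mu(U_k\setminus\Omega_k)\le2^{-k-2}\mu(\Omega)$. Choose $r_k\in(0,r_{k-1}/2]$ so that $\nabla^2F_k$ oscillates by at most $1/k$ on every ball of radius $r_k$.

The set $K=\bigcap_k\Omega_k$ is compact. A point of $\Omega_{k-1}$ outside $E_1\cup\dots\cup E_k$ belongs to $U_k$, so $\mu(K)\ge\mu(\Omega)/2$.

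On $\Omega_{k-1}$ we have $|\nabla^2F_k|\le4$, and elsewhere $\nabla^2F_k=\nabla^2F_{k-1}$. By induction $|\nabla^2F_k|\le4$ everywhere. Thus $F=\sum_kg_k$ has the stated bounds. It is smooth off $K$, where the sum is locally finite. Since $\|F-F_k\|_1\le2^{-k}r_k$,
$$\nabla F(x+r_kh)-\nabla F(x)=r_k\nabla^2F_k(x)h+o(r_k)\quad\text{uniformly for }|h|\le1.\tag{11}$$

By the Borel-Cantelli lemma, for a.e. $x\in K$,
$$\nabla^2F_k(x)-\nabla^2F_{k-1}(x)-Q_k(x)\to0.$$
Fix such an $x$ and a unit vector $v$. If the first limit in Definition 4 exists, then (11) shows that $\nabla^2F_k(x):v\otimes v$ converges. Hence $N_i(x):v\otimes v=0$ for all $i$, which means $v\in D_\mu(x)$. If the second limit exists, the same argument gives $N_i(x)v=0$ for all $i$, which means $v\in W_\mu(x)$. $\square$

**Theorem 4.2.** *For every $\lambda>0$ there is a finite strongly convex function $f$ such that, at a.e. $x$:*

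a) *for every $v\notin D_\mu(x)$, the quotient $t^{-2}R_{f_\lambda}(x,tv)$ has no limit as $t\downarrow0$;*

b) *for every $v\notin W_\mu(x)$, the mapping $P^f_\lambda$ has no one-sided derivative in the direction $v$.*

*Proof.* Apply Lemma 4.1 to $\mathbb R^n$, and then repeatedly to the complement of the compact sets already obtained, as long as it has positive measure. We get disjoint compact sets $K_j$ covering almost all of $\mathbb R^n$, with functions $F^{(j)}$. Put $F=\sum_{j\ge1}2^{-j}F^{(j)}$.

At a point of $K_j$, the gradient of $\sum_{i\ne j}2^{-i}F^{(i)}$ is differentiable. Indeed, each term is smooth near that point, and the Lipschitz constants of the gradients are summable. So $F$ is extremal a.e., and so is
$$G=\lambda^{-1}\big(|\cdot|^2/4+F/16\big).$$

The Hessian of $G$ lies between $I/4\lambda$ and $3I/4\lambda$. Hence $G^*-\lambda|\cdot|^2/2$ is strongly convex with Lipschitzian gradient. Its conjugate $f$ has the same two properties, and
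$$(f_\lambda)^*=f^*+\lambda|\cdot|^2/2=G^*.$$
Therefore $f_\lambda=G$. $\square$

## 5. The cones which occur

It remains to describe the possible values of $D_\mu$. By a *quadric cone* we mean the common zero set of a family of quadratic forms on $\mathbb R^n$. A set is *purely unrectifiable* if it meets every Lipschitzian curve in a set of length zero.

**Proposition 5.1.** *Almost everywhere for the absolutely continuous part of $\mu$, one has $D_\mu(x)=\mathbb R^n$. Almost everywhere for the singular part, $D_\mu(x)$ is a quadric cone contained in a hyperplane.*

*Proof.* The first assertion is (1). In general $D_\mu(x)$ is the common zero set of the forms in $T_\mu(x)^\perp$.

If $D_\mu(x)$ contains a basis $v_1,\dots,v_n$, then $T_\mu(x)$ contains the positive definite matrix $\sum_iv_i\otimes v_i$. Suppose that this happens on a Lebesgue null set of positive $\mu$-measure. Then some rational combination $\sigma$ of the $\sigma_i$ has a positive definite density on a subset of positive measure. After removing a null set, $\sigma=m_\sigma\mu$ on that subset. This contradicts Theorem 2.5. $\square$

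**Corollary 5.2.** *Let $\lambda>0$. The measure $\mu$ is absolutely continuous if and only if, for every $f\in\Gamma_0(\mathbb R^n)$ and a.e. $x$, the limit $\lim_{t\downarrow0}t^{-2}R_{f_\lambda}(x,tv)$ exists for $n$ linearly independent vectors $v$.*

*Proof.* Combine Proposition 5.1 with Corollary 3.4 and Theorem 4.2. $\square$

The next lemma constructs measures with a prescribed constant field $T_\mu$.

**Lemma 5.3.** *Let $\mathcal N$ be a subspace of $\mathbb S$. For $j\ge1$, let $\Xi_j$ be a nonempty finite set of nonzero vectors, and put $\mathcal N_j=\operatorname{span}\{\xi\otimes\xi:\xi\in\Xi_j\}$. Assume that:*

i) *$d(N,\mathcal N)\le2^{-j}|N|$ for all $N\in\mathcal N_j$;*

ii) *$\mathcal N$ is spanned by matrices $N$ with $\liminf_jd(N,\mathcal N_j)=0$;*

iii) *each coordinate vector $e_i$ lies in $\operatorname{span}\Xi_j$ for infinitely many $j$.*

*Then there is a probability measure $\mu$ with compact, purely unrectifiable support such that $T_\mu=\mathcal N^\perp$ a.e.*

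*Proof.* *Construction.* Normalize the vectors of each $\Xi_j$. Choose integers $L_j\ge1$ with the following property. Every element of the unit ball of $\mathcal N_j$ can be written $\sum c_\xi\,\xi\otimes\xi$, and every element of the unit ball of $\operatorname{span}\Xi_j$ can be written $\sum c_\xi\,\xi$, with $\sum|c_\xi|\le L_j$ in both cases. Form a sequence $(\xi_k)_{k\ge1}$ from consecutive blocks of indices $I_j$, where the block $I_j$ runs $L_j$ times through $\Xi_j$.

Take smooth $1$-periodic functions $\alpha,\chi,\beta$ such that
$$\alpha\ge0,\quad\int_0^1\alpha=1,\quad0\le\chi\le1,\quad\chi=1\text{ on }\operatorname{supp}\alpha,\quad\beta''=1\text{ on }\operatorname{supp}\chi.$$
Let $\rho_0$ be a smooth probability density with compact support. For frequencies $\gamma_k$ to be chosen, put $s_k(x)=\gamma_k\langle\xi_k,x\rangle$ and
$$\rho_k=\rho_{k-1}\,\alpha(s_k),\qquad\pi_k=\prod_{i<k}\chi(s_i),\qquad\omega_k=\pi_k\,\beta''(s_k),$$
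$$g_k=\gamma_k^{-2}\pi_k\,\beta(s_k),\qquad u_k=\gamma_k^{-1}\pi_k\,\beta'(s_k).$$
Choose the $\gamma_k$ successively so large that, for all smooth $g$,
$$\Big|\int g\,(\rho_k-\rho_{k-1})\,dx\Big|\le2^{-k-1}\|g\|_1,\tag{12}$$
$$\Big|\int M:\nabla^2g\ (\rho_k-\rho_{k-1})\,dx\Big|\le2^{-k}|M|\,\|g\|_2\quad\text{if }\langle M\xi_k,\xi_k\rangle=0,\tag{13}$$
$$\max\big(\|g_k\|_1,\ \|u_k\|_\infty,\ \|\nabla^2g_k-\omega_k\,\xi_k\otimes\xi_k\|_\infty,\ \|\nabla u_k-\omega_k\xi_k\|_\infty\big)\le2^{-k}.\tag{14}$$

These choices are possible. For (14), the function $\pi_k$ does not depend on $\gamma_k$ and has bounded derivatives. For (12), integrate by parts along $\xi_k$, using a bounded primitive of $\alpha-1$. For (13), write $M=\sum_ia_i\odot b_i$, where $(a_i)$ is an orthonormal basis of $\xi_k^\perp$ and $|b_i|\le2|M|$. Integrate by parts first along $a_i$, which does not differentiate $\alpha(s_k)$, and then along $\xi_k$, which gains the factor $\gamma_k^{-1}$.

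By (12), the measures $\rho_k\mathcal L^n$ have masses in $[1/2,3/2]$ and converge weakly to a nonzero measure $\mu$ with compact support $\Sigma$. On $\Sigma$ all the $\omega_k$ equal $1$. Normalizing $\mu$ at the end will not change $T_\mu$.

*The inclusion $\mathcal N^\perp\subset T_\mu$.* Let $M\perp\mathcal N$ with $|M|=1$. By i), the projection of $M$ on $\mathcal N_j$ has norm at most $2^{-j}$. Estimate (13) applies to the remaining part of $M$ throughout the block $I_j$. Hence
$$\Big|\sum_{k\in I_j}\int M:\nabla^2g\ (\rho_k-\rho_{k-1})\,dx\Big|\le\Big(3\cdot2^{-j}+\sum_{k\in I_j}2^{-k}\Big)\|g\|_2.$$
So, as $k$ runs through the ends of the blocks, $\int M:\nabla^2g\ \rho_k\,dx$ tends to $\int M:\nabla^2g\,d\mu$ uniformly for $\|g\|_2\le1$. For fixed $k$ the first integral is $O(\|g\|_1)$, by integration by parts. Therefore $\int M:\nabla^2g\,d\mu\to0$ when $\|g\|_1\to0$ with $\|g\|_2$ bounded.

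Apply Lemma 2.2 a) to the projection $N(x)$ of $M$ on $T_\mu(x)^\perp$. We obtain $\int|N|^2d\mu=0$, that is, $M\in T_\mu$ a.e.

*The inclusion $T_\mu\subset\mathcal N^\perp$.* Let $N$ be as in ii), with $|N|\le1$. Along a subsequence, its projections $N_j$ on $\mathcal N_j$ tend to $N$. Write $N_j=\sum c_\xi\,\xi\otimes\xi$ as above, and set $c_k=c_{\xi_k}/L_j$ for $k\in I_j$. Then $|c_k|\le1$ and $\sum_{k\in I_j}c_k\,\xi_k\otimes\xi_k=N_j$. The partial sums of this last sum have norm at most $2$.

At any given point, $\omega_k$ coincides with the nonincreasing sequence $\pi_k\in[0,1]$ before the first index for which $\beta''(s_k)\ne1$. It vanishes after that index. So the sequence $(\omega_k)$ and its total variation are bounded by a constant depending only on $\beta$.

By Abel summation and (14), the functions $G_j=\sum_{k\in I_j}c_kg_k$ have uniformly bounded Hessians. Moreover $\|G_j\|_1\to0$, and $\nabla^2G_j\to N$ uniformly on $\Sigma$ along the subsequence. Lemma 2.2 b) gives $N\perp T_\mu$ a.e.

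*Pure unrectifiability.* By iii), the same argument applies to $e_i=\sum c_\xi\,\xi$, with $u_k$ in place of $g_k$. It gives smooth equi-Lipschitzian functions $U_j$ which tend uniformly to $0$, with $\nabla U_j\to e_i$ uniformly on $\Sigma$.

Let $\zeta:[0,1]\to\mathbb R^n$ be Lipschitzian. Then $(U_j\circ\zeta)'\to0$ weak*, so $\langle e_i,\zeta'\rangle=0$ Lebesgue almost everywhere on $\zeta^{-1}(\Sigma)$. This holds for every $i$. Hence the curve meets $\Sigma$ in a set of length zero. $\square$

**Theorem 5.4.** a) *Let $D\subset\mathbb R^n$ be a quadric cone contained in a hyperplane. There is a probability measure $\mu$ with compact, purely unrectifiable support such that $D_\mu=D$ and $W_\mu=\{0\}$ a.e.*

b) *Let $V\subset\mathbb R^n$ be a subspace of codimension at least $2$. There is a probability measure $\mu$ with compact, purely unrectifiable support such that $D_\mu=W_\mu=V$ a.e.*

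*Proof.* a) After a rotation,
$$D=\{v\perp e_n:\langle Qv,v\rangle=0\text{ for all }Q\in\mathcal Q\},$$
where $\mathcal Q$ is a linear space of symmetric matrices vanishing on $e_n$. Put $\mathcal N=\mathcal Q+e_n\odot\mathbb R^n$. Then $v\otimes v\perp\mathcal N$ exactly when $v\in D$, and $\mathcal Nv=\{0\}$ only when $v=0$. So it suffices to apply Lemma 5.3 to $\mathcal N$.

Fix $Q\in\mathcal Q$. Write $Q=\sum_{i<n}\epsilon_i\,\eta_i\otimes\eta_i$, where $(\eta_i)$ is a basis of $e_n^\perp$ and $\epsilon_i\in\{-1,0,1\}$. Put $a_i=\sqrt{1-\epsilon_i/4}$ and $\zeta_0=e_n$, and define
$$\zeta_i=a_i\zeta_{i-1}-\tfrac12\epsilon_i\eta_i,\qquad\xi_i=\tfrac12\zeta_{i-1}+a_i\eta_i\quad(i<n),\qquad\xi_n=\zeta_{n-1}.$$
Each substitution $(\zeta_{i-1},\eta_i)\mapsto(\zeta_i,\xi_i)$ has determinant $1$ and satisfies
$$\zeta_i\otimes\zeta_i+\epsilon_i\,\xi_i\otimes\xi_i=\zeta_{i-1}\otimes\zeta_{i-1}+\epsilon_i\,\eta_i\otimes\eta_i.$$
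Hence $\xi_1,\dots,\xi_n$ is a basis of $\mathbb R^n$ whose vectors have positive last coordinates, and
$$e_n\otimes e_n+Q=\xi_n\otimes\xi_n+\sum_{i<n}\epsilon_i\,\xi_i\otimes\xi_i.$$

Let $\Xi=\{e_n,\xi_1,\dots,\xi_n\}$ and $\mathcal M=\operatorname{span}\{\xi\otimes\xi:\xi\in\Xi\}$. By the last identity, $\mathcal M=\mathbb RQ+\operatorname{span}\{\xi_i\otimes\xi_i\}$. The map $N\mapsto Ne_n$ therefore sends $\mathcal M$ onto $\mathbb R^n$, with kernel $\mathbb RQ$. Thus $\mathcal M$ is spanned by $Q$, by $e_n\otimes e_n$, and by matrices $2e_i\odot e_n+Z_i$ for $i<n$, where $Z_ie_n=0$.

For $\theta>0$, apply $\operatorname{diag}(\theta,\dots,\theta,1)$ to $\Xi$. The new vectors still span $\mathbb R^n$, and their tensor squares span the space generated by
$$Q,\qquad e_n\otimes e_n,\qquad2e_i\odot e_n+\theta Z_i\quad(i<n).$$
As $\theta\downarrow0$, this space converges in the Grassmannian to $\mathbb RQ+e_n\odot\mathbb R^n$.

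Now let $Q$ run cyclically through a nonempty finite spanning set of $\mathcal Q$, and take $\theta$ small enough at the $j$-th turn. The resulting sets $\Xi_j$ satisfy i), ii) and iii).

b) Let $\mathcal N=\{N\in\mathbb S:NV=\{0\}\}$. If $T_\mu=\mathcal N^\perp$, then $D_\mu=W_\mu=V$. Given a basis $(b_l)$ of $V^\perp$, the tensor squares of the vectors $b_l$ and $b_l+b_{l'}$, $l<l'$, form a basis of $\mathcal N$.

Replace $b_1+b_2$ by $b_1+b_2+\theta e_i$. The span of the new vectors contains $e_i$, and the span of their tensor squares converges to $\mathcal N$ as $\theta\downarrow0$. Let $i$ run cyclically through $1,\dots,n$, take $\theta$ small enough at each turn, and apply Lemma 5.3. $\square$

**Example 1.** For each measure of Theorem 5.4 the bundle of [2] is $\{0\}$. So some Lipschitzian function has, almost everywhere, no derivative in any nonzero direction. Nevertheless:

a) With $D$ a hyperplane, every $f_\lambda$ has a second order development along that whole hyperplane, almost everywhere.

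b) With $D=\mathbb Re_1\cup\mathbb Re_2$ in $\mathbb R^3$, every $f_\lambda$ has second derivatives almost everywhere in the directions $e_1$ and $e_2$. For some $f$, almost everywhere, there is none in the direction $e_1+e_2$.

c) With $V$ of codimension $2$ in $\mathbb R^n$, $n\ge3$, every proximal mapping is differentiable along $V$ almost everywhere. This includes the projection onto any nonempty closed convex set.

## Résumé substantiel en français

Soit $\mu$ une mesure borélienne finie sur $\mathbb R^n$. On considère les mesures $\sigma$ à valeurs dans les matrices symétriques qui vérifient $\operatorname{div}\operatorname{div}\sigma=0$. Leurs densités par rapport à $\mu$ engendrent un champ de sous-espaces $T_\mu(x)$. On pose
$$D_\mu(x)=\{v:v\otimes v\in T_\mu(x)\},\qquad W_\mu(x)=\{v:v\odot\mathbb R^n\subset T_\mu(x)\}.$$

La section 3 établit les résultats d'existence. En $\mu$-presque tout point intérieur au domaine d'une fonction convexe où le reste conique est $O(|h|^2)$, ce reste coïncide le long de $D_\mu(x)$ avec un maximum de formes quadratiques, à $o(|h|^2)$ près. Pour une régularisée de Moreau-Yosida, une seule forme suffit, et l'application proximale est presque partout différentiable le long de $W_\mu(x)$. Aucune condition de doublement n'est imposée à $\mu$.

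La section 4 fournit une régularisée de Moreau-Yosida pour laquelle ces propriétés sont presque partout en défaut dans toutes les autres directions.

La section 5 montre que les cônes possibles sont exactement $\mathbb R^n$ et les intersections de quadriques homogènes contenues dans un hyperplan. Chacune de ces dernières est réalisée par une mesure dont le support est purement non rectifiable.
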